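# Sampling Exact Aggregates in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority-Based Aggregation is analyzed with a fresh random variable for each admission of a key, but implemented with a hash of the key. On unit-size items the hash makes every stored count exact. We ask how strongly a one-pass reservoir of exact aggregates can favor large keys while remaining unbiased in every arrival order.

Consider $N$ items, $m\gg\log N$ slots and a fully random hash. We introduce Second-Arrival Sampling, which in every order gives unbiased estimates of any function of a key's entire record. Averaged over a uniformly random order, a key with $X\ll N/m$ items has relative variance at most $(2+o(1))N/(m(X+1))$. The worst case for proportional sampling with two passes is about $N/(mX)$. For $X\ge2$ and aggregates much wider than $\log N$ bits, we prove that no unbiased one-pass algorithm with the same memory has a better leading constant in the worst case.

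For evenly spaced keys in an otherwise arbitrary stream with $N\gg m$, the optimal constant grows to $(1+o(1))\ln(N/m)$ if first items are marked. Without marks, we attain the same order for bounded statistics using $m$ slots in expectation.

**Keywords:** Order Sampling; Aggregation; Exact Counts; Random Order; Lower Bounds

## 1 Introduction

### 1.1 Motivation

In a stream of (key, payload) items, the *record* of a key is the sequence of all its items. Many queries depend on the whole record. Examples are the exact length of a flow, a checksum of its contents, and whether a connection obeyed a protocol from its first packet. Losing one item can change the answer completely.

Sampling keys uniformly by hash preserves whole records, but misses large keys as often as small ones. Sample and Hold favors large keys by giving them many chances to enter, and so loses the beginnings of their records. The standard way to obtain both properties is to choose the keys in one pass and aggregate them in a second.

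Priority-Based Aggregation (PBA), due to Duffield, Xu, Xia, Ahmed and Yu [1], suggests another way. It ranks a key by $W_k/u_k$, where $W_k$ is the size accumulated since admission and $u_k$ is uniform, and discards the lowest ranked key. The analysis in [1] redraws $u_k$ when a key returns. The implementation hashes the key instead.

Suppose that all sizes are 1 and items are not pre-aggregated. The lowest rank in a full reservoir never decreases, so under hashing a discarded key can never re-enter. This biases the estimator of [1]: with one slot and the stream $a,b,b$, the estimate for $b$ has mean $3/2$. But it also means that every resident has been present since its first item. Hashed PBA is thus a weighted one-pass sample of *exact* aggregates. How good can such a sample be?

If the order is known to be random, there is a shortcut: keep the keys that appear in a short prefix. This gives later keys no chance of selection, so it is biased on a fixed stream. We require unbiasedness on every stream, and allow only the variance to depend on the order.

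### 1.2 Contribution and Summary of Results

We answer the question for random order, which is the setting of the experiments in [1], and for evenly spaced keys. The asymptotic statements assume $m\gg\log N$ and a fully random hash.

*Second-Arrival Sampling.* We give a fixed-size reservoir that weights each key by the time of its second arrival. In every order, its aggregates are exact and its estimates are unbiased and uncorrelated (Theorem 1).

*Estimation Accuracy.* In random order, a key with $X$ items has relative variance at most $2\tau/(X+1)+1/N$. Here $\tau$ is the threshold of an optimal sample of $(1-o(1))m$ keys from the aggregated data, whose own relative variance is $(\tau/X-1)^+$ (Theorem 2). The method extends to concave weight functions, given $N$ in advance (Theorem 3).

*Keys That Start Late.* If first items are marked, a second rule gives a bound for every key of every stream. For evenly spaced keys and $N\gg m$, it is $(1+o(1))\ln(N/m)\cdot N/(m(X-1))$ (Theorem 4). For bounded statistics, marks can be removed at a constant-factor cost, with space bounded in expectation (Theorem 5).

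*Optimality.* The constants $2$ and $\ln(N/m)$ are asymptotically optimal among all unbiased one-pass algorithms, for keys with at least two items and aggregates of $w\gg\log N$ bits. With no assumption on the order, uniform sampling is essentially optimal in the worst case (Theorem 6).

Section 2 discusses earlier work. Section 3 presents the algorithm, Section 4 extends it, and Section 5 gives its costs. Section 6 contains the lower bounds and comparisons, and Section 7 concludes. The theorems are proved in Section 8.

## 2 Related Work

For aggregated data, Priority Sampling [2] and VarOpt [3] give nearly optimal and optimal total variance, respectively. For repeated keys, adaptive and distinct sampling [4, 5] return exact counts for a uniform sample of keys.

Sample and Hold [6], its refinements [7], iterated VarOpt [8] and Unbiased Space Saving [9] favor large keys in one pass, but return estimated counts. Unbiased estimators for functions of the count exist for Sample and Hold [7, 10]. At a fixed sampling rate, however, it catches a key's first item with a probability that does not grow with the count. The weighted samplers of Cohen [10] and Cohen and Geri [11] use a second pass to obtain exact frequencies. We know of no earlier size-proportional variance guarantee for a one-pass sample of exact aggregates that is unbiased in every order.

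Several ingredients are borrowed. Theorem 1 uses the threshold substitution argument of [2], in the form developed by Ting [12]. Protecting a key after its second reference is familiar from caching [13]. The count-to-age ratio of Section 4.2 is the priority of hyperbolic caching [14], and its harmonic space bound follows Lossy Counting [15]. The telescoping estimator of Section 4.3 follows recursive sketching [16] and Rhee and Glynn [17]. The lower bounds adapt the standard information argument for the index problem [18].

## 3 Second-Arrival Sampling

### 3.1 Preliminaries

Items arrive at times $1,\dots,N$, and the capacity satisfies $2\le m\le N$. Key $k$ has record $R_k$, with $X_k$ items arriving at times $t_{k,1}<\dots<t_{k,X_k}$. We put $t_{k,X_k+1}=N+1$. The hashes $u_k$ are independent, uniform on $(0,1)$, and independent of the stream.

A *statistic* $f$ is a real function of item sequences, with $f(\emptyset)=0$. It is read from an *aggregate*, a state that is updated item by item. A slot holds one key, one aggregate and a constant number of integers.

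Our benchmark samples the aggregated data with probabilities $\min\{1,X_k/\tau\}$, where $\tau$ makes them sum to the sample size. This choice minimizes the total variance of the count estimates [2, 3]. Its estimate of $f(R_k)$ has variance $f(R_k)^2(\tau/X_k-1)^+$. We call the coefficient of $f(R_k)^2$ the *relative variance*.

Theorems 2–4 use the effective capacity
$$m'=m-4\sqrt{m\ln N},$$
which they assume to be positive.

### 3.2 Algorithm Description

A *cost rule* gives each key seen by time $t$ a cost $c_k(t)\in[1,N]$. The cost is nondecreasing in $t$ and is determined by $t$ and the key's arrival times so far. The *seed* of the key is $u_kc_k(t)$.

**Algorithm 1.** Start with an empty reservoir and $\theta=\infty$. For each item:

1. If its key is resident, add the item to that aggregate. Otherwise admit the key provisionally, treating this item as its first.
2. Remove every key whose seed is at least $\theta$.
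3. If $m+1$ keys remain, remove the one with the largest seed and set $\theta$ to that seed.

*Second-Arrival Sampling* (SAS) is Algorithm 1 with cost
$$b_k(t)=\min\{t,\ t_{k,2}-1\}.$$
The seed of a key grows until its second item arrives, and is then fixed. SAS does not need to know $N$.

A discarded key must not be mistaken for a new one. Either of two conditions prevents this.

- **(A)** The cost of a key treated as new at time $t$ is at least $c_k(t)$ for every $k$. SAS satisfies this condition.
- **(B)** First items are marked, as by a session-start flag, and Step 1 ignores unmarked items of nonresident keys.

### 3.3 Unbiased Estimation

At the end of the stream, set $\omega_k=\max\{1,c_k(N)/\theta\}$ for residents and $\omega_k=0$ for other keys.

**Theorem 1.** *Under (A) or (B), on every stream, each resident aggregate has received the whole record of its key. Moreover $\mathbb E\,\omega_k=1$, and $\mathbb E\,\omega_k\omega_l=1$ for $k\ne l$.*

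Hence the estimates $\omega_kf(R_k)$ are unbiased and uncorrelated. Write $V_k=\mathbb E\,\omega_k^2-1$ for the relative variance. When the order is random, the expectation includes the order.

### 3.4 Variance in Random Order

Let $B_k=t_{k,2}-1$. In a uniformly random order its law depends only on $N$ and $X_k$, so we may define
$$\Phi_\mu(X_k)=\mathbb E\,(B_k/\mu-1)^+ .$$

**Theorem 2.** *Present any multiset of $N$ items to SAS in uniformly random order. If $\tau>0$ satisfies $\sum_k\min\{1,X_k/\tau\}\le m'$, then every key has*
$$V_k\le\Phi_{N/\tau}(X_k)+\frac1N\le\frac{2\tau}{X_k+1}+\frac1N .$$
*The choice $\tau=N/m'$ is always allowed.*

The idea is that, given the second arrival, the first is uniform on the earlier positions. The seed therefore acts as a fresh draw of the first arrival time. On average, SAS occupies the same space as the prefix shortcut, yet it gives every key a chance in every order.

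For example, consider the share of the stream belonging to keys whose records have a given property. Summing the variances shows that its estimate has mean squared error at most $2/m'+1/N$ in random order.

## 4 Extensions

### 4.1 Concave Weights

Frequency cap and related statistics call for sampling in proportion to $g(X_k)$ [10, 11]. Let $g:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $g(1)>0$. Use the cost
$$c_k(t)=\frac{g(N)}{g(N/b_k(t))},$$
which satisfies (A). This requires $N$ in advance, unless $g$ is a power.

**Theorem 3.** *If $\sum_k\min\{1,g(X_k)/\tau\}\le m'$, then in uniformly random order*
$$\mathbb E\,\omega_k^2\le\frac94\max\{1,\tau/g(X_k)\}+\frac1N .$$

The maximum on the right is the second moment achieved by sampling the aggregated data at threshold $\tau$.

### 4.2 Keys That Start Late

A flow may begin at any time and occupy only part of the stream. Define its *spacing* by
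$$D_k=\max_{1\le j\le X_k}\frac{t_{k,j+1}-t_{k,1}}{j}.$$
Let $X_{k,s}$ count its items up to time $s$. The *rate rule* is
$$c_k(t)=\max_{t_{k,1}\le s\le t}\frac{s-t_{k,1}+1}{X_{k,s}},$$
so that $c_k(N)=D_k$.

For $0<\mu\le N$, let $\sigma(\mu)\in(0,N]$ solve $\sigma\ln(eN/\sigma)=\mu$. As $N/\mu\to\infty$, we have $1/\sigma(\mu)\sim\ln(N/\mu)/\mu$.

**Theorem 4.** *Under (B), the rate rule gives*
$$V_k\le D_k/\sigma(m')+1/N$$
*for every key of every stream. If the key has $X_k\ge2$ evenly spaced arrivals, then $D_k\le N/(X_k-1)$. If its arrival times are a uniformly random $X_k$-subset of an interval, then $\mathbb E D_k\le3N/X_k$.*

No assumption is made about the other keys.

### 4.3 Doing Without Marks

Without marks, the rate rule cannot certify that an aggregate is complete. The persistent hash still permits unbiased estimation.

**Algorithm 2.** Given $N$, put $\sigma=\sigma(m/2)$. Key $k$ takes part in each level $\ell\ge0$ with $u_k<2^{-\ell}$. At each such level, an arriving item is added to the key's open aggregate, or opens a new one if there is none. After item $t$, close and discard each level-$\ell$ aggregate for which
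$$t-t_0+1>2^\ell\sigma W,$$
where $t_0$ is its opening time and $W$ is its item count.

Let $R_{k,\ell}$ be the suffix of $R_k$, possibly empty, that level $\ell$ would hold at the end if $k$ took part in it. The estimate is
$$\hat f_k=f(R_{k,0})+\sum_{\ell\ge1}2^\ell\,\mathbf 1\{u_k<2^{-\ell}\}\,\bigl(f(R_{k,\ell})-f(R_{k,\ell-1})\bigr).$$
Let $\Delta_k$ be the largest value of $|f(R_k)-f(R')|$ over suffixes $R'$ of $R_k$, including the empty one.

**Theorem 5.** *On every stream, Algorithm 2 holds at most $m$ aggregates in expectation after each item. The estimates $\hat f_k$ are independent and unbiased, and*
$$\operatorname{Var}\hat f_k\le2\Delta_k^2D_k/\sigma(m/2).$$

For $f$ with values in $[0,1]$ and $N\gg m$, this bound is at most $(4+o(1))D_k\ln(N/m)/m$.

## 5 Implementation and Costs

**Data management.** SAS uses a dictionary and two max-heaps. Keys seen once share the same cost, so the first heap orders them by hash. The second orders the remaining keys by their fixed seeds. Each key that survives Step 2 causes $O(1)$ heap operations in its lifetime.

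**Computational cost.** Suppose that the $i$th distinct key survives Step 2 on its first arrival. Every earlier key with a smaller hash has a smaller seed and is therefore resident. So the new hash is among the $m+1$ smallest of $i$, which has probability $\min\{1,(m+1)/i\}$.

With $n$ distinct keys, in any order, the expected number of insertions is thus $O(m\log(2+n/m))$. With constant-time dictionary operations, the expected total time is $O(N+m\log m\,\log(2+n/m))$.

**Storage.** The threshold can be stored as the key and cost that produced it. With $O(\log N)$-bit keys and $w$-bit aggregates, SAS and the rate rule use $(m+O(1))(w+O(\log N))$ bits, apart from the hash function.

## 6 Evaluation

Our evaluation is analytical. We compare first with all possible algorithms and then with existing ones.

### 6.1 Lower Bounds

Let payloads lie in $\{0,1\}^w$, with $w>\log_2(eN)$. Define $f^*(R)=(-1)^{\langle y,y'\rangle}$, where $y,y'$ are the first two payloads of $R$. Put $f^*(R)=0$ for shorter records. This statistic has an aggregate of $w+O(1)$ bits.

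Consider any randomized one-pass algorithm that estimates $\sum_kf^*(R_k)$ without bias on every stream of length $N$. It may use $N$, its random bits and the sequence of keys seen so far free of charge. In particular, it has marks. Its remaining state has a prefix-free encoding of expected length at most $S$ bits after each item. Put
$$\bar m=1+\frac{S}{w-\log_2(eN)}.$$

**Theorem 6.** *Every such algorithm satisfies the following, on streams in which only one key repeats.*

1. *For each $2\le X\le N$, there is a multiset whose repeated key has $X$ items and on which the variance, averaged over a uniformly random order, is at least $\Phi_{\bar m}(X)$.*
2. *Suppose that $\gamma\ge1$ and the variance is at most $\gamma N/(\bar m(X-1))$ whenever the repeated key has $X\ge2$ evenly spaced items. Then for every $0<\varepsilon<1$,*
$$\gamma\ge(1-\varepsilon)\ln\frac{\varepsilon N}{\bar m+1}.$$
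3. *For each $2\le X\le N$, some stream whose repeated key has $X$ items gives variance at least $(N-X+1)/\bar m-1$.*

Give the algorithm the memory of Section 5, with $m,w\gg\log N$. Then $m'$ and $\bar m$ are both $(1+o(1))m$. The best worst-case relative variance in random order lies between
$$\Phi_{\bar m}(X)\qquad\text{and}\qquad\Phi_{m'}(X)+1/N .$$
For $2\le X\ll N/m$, both are asymptotic to $2N/(m(X+1))$, by (4) below. SAS is therefore optimal for all these sizes simultaneously. For $N\gg m$, part 2 with $\varepsilon=1/\ln(N/m)$ matches Theorem 4.

### 6.2 Accuracy Comparisons

The table gives leading terms for a key with $2\le X\ll N/m$ items among singletons, in random order, with $m\gg\log N$.

| Method | Passes | Unbiased in every order | Relative variance |
|---|---|---|---|
| Proportional sampling of aggregates | 2 | yes | $N/(mX)$ |
| Keys of the first $m$ items | 1 | no | $N/(mX)$ |
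| Uniform sampling by hash | 1 | yes | $N/m$ |
| Hashed PBA, reweighted, $X\to\infty$ | 1 | yes | at least $\frac{17}{8}N/(mX)$ |
| SAS | 1 | yes | $2N/(m(X+1))$ |

The PBA entry holds for any unbiased weighting of residents. Fix the order. To survive until its second arrival, the key needs a hash below the $m$th smallest among the other keys seen. To survive until its third, it needs a hash below twice the corresponding value. Its inclusion probability is therefore at most $\min\{m/(t_{k,2}-1),\,2m/(t_{k,3}-2)\}$, and the second moment of its weight is at least the reciprocal.

The times $Xt_{k,j}/N$ converge jointly to the points $\Gamma_j$ of a unit Poisson process. Fatou's lemma then gives the constant
$$\mathbb E\max\{\Gamma_2,\Gamma_3/2\}=2+\tfrac12\mathbb E\,e^{-\Gamma_2}=\tfrac{17}{8}.$$

## 7 Conclusions

A persistent hash lets a one-pass reservoir favor large keys while keeping their aggregates exact. For wide aggregates, $m\gg\log N$ and $2\le X\ll N/m$, the worst-case price of unbiasedness in every order is a factor $2X/(X+1)$ in random-order variance. For evenly spaced keys that may start at any time, the price is logarithmic.

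We have not determined the best constant for evenly spaced keys without marks. Our lower bounds also use wide payloads, so better constants may be possible for statistics of the count alone.

## 8 Proofs of the Theorems

**Proof of Theorem 1.** Give every key seen by time $t$ its true seed, whether or not it is resident. Ties between keys have probability zero. Let $z_t$ be the $(m+1)$st smallest seed, or $\infty$ if there are at most $m$ keys. We claim that after item $t$,
$$\theta_t=\min_{s\le t}z_s,\qquad\text{and the residents are the keys with } u_kc_k(t)<\theta_t. \tag{1}$$

Assume (1) at time $t-1$. Seeds do not decrease, so a previously seen nonresident has seed at least $\theta_{t-1}$. If it arrives, it is ignored under (B). Under (A), it receives at least its true seed and is removed in Step 2.

After Step 2, the reservoir therefore consists of exactly the keys with seed below $\theta_{t-1}$. If there are at most $m$, then $z_t\ge\theta_{t-1}$. Otherwise Step 3 sets $\theta_t=z_t$. This proves (1). It also shows that no discarded key re-enters, so resident aggregates are complete.

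Let $J$ contain one or two keys. Let $\theta^J$ be the value of $\min_{s\le N}z_s$ when their hashes are replaced by zero. It is positive because $m\ge2$, and it is independent of those hashes.

Moving values while keeping them strictly below an order statistic leaves that statistic unchanged. Since each seed is largest at time $N$, all keys of $J$ are finally resident exactly when $u_kc_k(N)<\theta^J$ for all $k\in J$. In that case $\theta_N=\theta^J$.

Given the other hashes, this event has probability $\prod_{k\in J}\min\{1,\theta^J/c_k(N)\}$. On the event, $\prod_{k\in J}\omega_k$ is the reciprocal of this probability. Both identities follow, and also
$$\mathbb E\,\omega_k^2=\mathbb E\max\{1,c_k(N)/\theta^{\{k\}}\}. \tag{2}$$
∎

The next lemma replaces the random threshold by a fixed one.

**Lemma 7.** *Assume (A) or (B), and let the order be fixed or random. Fix $\theta_0>0$, and let $L_t$ count the keys seen by time $t$ whose seeds are then below $\theta_0$. Suppose that*
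$$\mathbb E\,e^{\lambda L_t}\le\exp\bigl(m'(e^\lambda-1)\bigr)$$
*for all $t$ and all $\lambda\ge0$. Then $\mathbb E\,\omega_k^2\le\mathbb E\max\{1,c_k(N)/\theta_0\}+1/N$.*

**Proof.** Taking $e^\lambda=m/m'$ gives
$$\mathbb P(L_t\ge m)\le(m'/m)^me^{m-m'}\le e^{-(m-m')^2/(2m)}=N^{-8}.$$
The event $E=\{\theta^{\{k\}}<\theta_0\}$ requires $L_t\ge m$ for some $t$. Hence $\mathbb P(E)\le N^{-7}$.

If there are fewer than $m$ other keys, $E$ is empty. Otherwise let $U$ be the $m$th smallest of their $n-1$ hashes. Costs are at least 1, so $\theta^{\{k\}}\ge U$. Since $m'>0$ forces $m\ge3$,
$$\mathbb E\,U^{-2}=\frac{(n-1)(n-2)}{(m-1)(m-2)}\le N^2 .$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_E\,c_k(N)/\theta^{\{k\}}]\le N^2N^{-7/2}\le1/N$. Now apply (2). ∎

**Proof of Theorems 2 and 3.** SAS is the case $g(x)=x$. Put $h(x)=\min\{1,g(x)/\tau\}$ and $\theta_0=g(N)/\tau$. Both $g$ and $h$ are nonnegative, concave and nondecreasing. Hence $g(x)/x$ and $h(x)/x$ are nonincreasing, and in particular the costs lie in $[1,N]$.

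Given the order, the keys contribute to $L_t$ independently, with probabilities
$$p_k(t)=\mathbf 1\{t_{k,1}\le t\}\,h(N/b_k(t)).$$

*Expected load.* Condition on $t_{k,1}\le t$ and $b_k(t)=b$. If $b=t$, this says that $k$ has exactly one item in $\{1,\dots,b\}$. If $b<t$, it says in addition that $k$ arrives at $b+1$. In both cases $t_{k,1}$ is uniform on $\{1,\dots,b\}$. Therefore, for any $H$ with $H(0)=0$,
$$\mathbb E\left[\frac{H(b_k(t))}{b_k(t)};\ t_{k,1}\le t\right]=\mathbb E\bigl[H(t_{k,1})-H(t_{k,1}-1);\ t_{k,1}\le t\bigr]. \tag{3}$$

Take $t=N$ and $H(b)=\mathbf 1\{b\ge1\}$ in (3). Together with the mean of the second element of a random subset, this gives
$$\mathbb E\,\frac1{B_k}=\frac{X_k}{N},\qquad \mathbb E\,B_k=\frac{2(N+1)}{X_k+1}-1\le\frac{2N}{X_k+1}. \tag{4}$$
These formulas also hold for $X_k=1$, when $B_k=N$.

Next take $H(b)=b\,h(N/b)$ for $b\ge1$. This function is nondecreasing, so the right side of (3) is nondecreasing in $t$. By Jensen's inequality and (4),
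$$\mathbb E\,p_k(t)\le\mathbb E\,h(N/B_k)\le h(X_k).$$
The sum over $k$ is at most $m'$.

*Concentration.* The coordinates of a uniformly random permutation are negatively associated [18]. Consequently, for nonnegative nonincreasing functions of disjoint sets of coordinates, the mean of the product is at most the product of the means. Each $p_k(t)$ is a nonincreasing function of the positions of the items of $k$. Thus, for $\lambda\ge0$,
$$\mathbb E\,e^{\lambda L_t}=\mathbb E\prod_k\bigl(1+(e^\lambda-1)p_k(t)\bigr)\le\exp\bigl(m'(e^\lambda-1)\bigr).$$
Lemma 7 now gives
$$\mathbb E\,\omega_k^2\le\mathbb E\,\frac1{h(N/B_k)}+\frac1N. \tag{5}$$

*Variance.* For $g(x)=x$, we have $1/h(N/B_k)=1+(\tau B_k/N-1)^+$. Theorem 2 follows from (4) and (5).

For general $g$, put $Z=X_kB_k/N$. Then
$$\frac{h(X_k)}{h(N/B_k)}\le\max\{1,Z\}\le Z+\frac1{4Z}.$$
By (4), $\mathbb E Z\le2$ and $\mathbb E Z^{-1}=1$. Substitution in (5) proves Theorem 3. ∎

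**Proof of Theorem 4.** At time $t$, call $t-s+1$ the age of item $s$. Let $r_k(t)$ be the sum of the reciprocal ages of the items of $k$. The function $x\mapsto\min\{1,x\}$ is subadditive, and each age occurs once. Hence for $0<\sigma\le N$,
$$\sum_k\min\{1,\sigma r_k(t)\}\le\sum_{a=1}^t\min\{1,\sigma/a\}\le\sigma\ln(eN/\sigma). \tag{6}$$
The rate rule satisfies $1/c_k(t)\le X_{k,t}/(t-t_{k,1}+1)\le r_k(t)$. With $\theta_0=\sigma(m')$, the variable $L_t$ is therefore a sum of independent indicators with total mean at most $m'$. Lemma 7 gives the variance bound.

In the definition of $D_k$, the term $j=X_k$ is at most $N/X_k$. For evenly spaced arrivals, the other terms equal the common gap, which is at most $N/(X_k-1)$.

For a random $X$-subset of an interval of length $L$, the gaps are exchangeable. Their mean is $\mu=(L+1)/(X+1)\le N/X$, and their variance is
$$\frac{X(L+1)(L-X)}{(X+1)^2(X+2)}\le\mu^2 .$$
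Their running averages form a reverse martingale. By Doob's $L^2$ inequality, the largest deviation of these averages from $\mu$ has mean at most $2\mu$. Thus $\mathbb E D_k\le3N/X$. ∎

**Proof of Theorem 5.** Fix $k$ and $t$. The set of levels at which $k$ would have an open aggregate, if it took part, does not depend on the hashes. If this set is nonempty, let $\ell$ be its least element. The closing rule gives $2^{-\ell}\le\min\{1,\sigma r_k(t)\}$. The expected number of open aggregates of $k$ is at most $2\cdot2^{-\ell}$. By (6), the total is at most $m$.

Let $L$ be the least nonnegative integer with $2^L\sigma\ge D_k$. At levels $\ell\ge L$, the first aggregate never closes, so $R_{k,\ell}=R_k$.

The variables $M_\ell=2^\ell\mathbf 1\{u_k<2^{-\ell}\}$ form a martingale with $M_0=1$ and $\mathbb E(M_{\ell+1}-M_\ell)^2=2^\ell$. Summation by parts gives
$$\hat f_k-f(R_k)=\sum_{\ell=0}^{L-1}(M_{\ell+1}-M_\ell)\bigl(f(R_k)-f(R_{k,\ell})\bigr).$$
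This has mean zero and variance at most $(2^L-1)\Delta_k^2\le2\Delta_k^2D_k/\sigma$. Each estimate depends on a single hash, so the estimates are independent. ∎

**Proof of Theorem 6.** Fix a prefix of $t<N$ distinct keys, and let all payloads $y_1,\dots,y_N$ be independent and uniform. Let $\rho$ denote the algorithm's random bits and $M$ its state after the prefix. For $i\le t$, define
$$p_i=\mathbb E\max_y\mathbb P(y_i=y\mid M,\rho).$$
These numbers do not depend on later keys.

Apply the data processing inequality to the event that the best guess of $y_i$ is correct. A guess independent of $y_i$ succeeds with probability $2^{-w}$, so
$$I(y_i;M\mid\rho)\ge p_i\log_2(p_i2^w)+(1-p_i)\log_2(1-p_i)\ge p_i\log_2(p_i2^w/e).$$
By independence of the payloads, these mutual informations sum to at most $H(M\mid\rho)\le S$. Each index with $p_i\ge1/N$ contributes at least $p_i(w-\log_2(eN))$. The other $p_i$ sum to at most 1. Hence
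$$\sum_{i\le t}p_i\le\bar m. \tag{7}$$

Now continue the key sequence so that item $t+1$ repeats the key of item $i$ and no other key ever repeats. The target is $F=(-1)^{\langle y_i,y_{t+1}\rangle}$. Let $\bar F$ be its conditional mean given $M$, $\rho$ and all later payloads. Parseval's identity, applied to the uniform vector $y_{t+1}$, gives
$$\mathbb E\,\bar F^2=\mathbb E\sum_y\mathbb P(y_i=y\mid M,\rho)^2\le p_i .$$

The output $\hat F$ is a function of the same conditioning variables. We may assume that it has a finite second moment. Unbiasedness gives $1=\mathbb E\,\hat FF=\mathbb E\,\hat F\bar F$, so by Cauchy–Schwarz,
$$\mathbb E\,\hat F^2\ge1/p_i. \tag{8}$$
Thus the variance, averaged over payloads, is at least $1/p_i-1$.

*Part 1.* Take $N-X+1$ key names and choose the repeated one uniformly. Order the items uniformly. Let $B+1$ be the time of the repeated key's second arrival. Given $B$ and the first $B$ key names, its first position is uniform on $\{1,\dots,B\}$.

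By (7), (8) and convexity, the conditional second moment is at least $B/\bar m$. It is also at least 1. The average variance is therefore at least $\Phi_{\bar m}(X)$. Some fixed choice of the repeated name and the payloads attains at least this average.

*Part 2.* Put $t=\lfloor\varepsilon N\rfloor$. For $1\le G\le t$, let the key of item $t+1-G$ recur every $G$ steps until the stream ends. Then $X-1\ge(1-\varepsilon)N/G$.

Set $A=(1-\varepsilon)\bar m/\gamma$, so that $A\le\bar m$. The assumed variance bound and (8) give $p_{t+1-G}\ge A/(A+G)$. All these streams share the same prefix, so (7) yields
$$\bar m\ge\sum_{G=1}^t\frac{A}{A+G}\ge A\ln\frac{A+t+1}{A+1}\ge A\ln\frac{\varepsilon N}{\bar m+1}.$$
Rearranging proves the claim.

*Part 3.* Put $t=N-X+1$. By (7), some $i$ has $p_i\le\bar m/t$. Give all remaining items the key of item $i$ and apply (8). ∎
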